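# The Minimax Rate of Soft Bellman Residual Minimization without Polyak–Łojasiewicz Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning often minimizes the mean-squared Bellman error (MSBE) over a class that does not contain the optimal $Q$-function. Kang and Jang proved an $O(1/n)$ excess-MSBE bound for soft Bellman residual minimization (BRM) under Polyak–Łojasiewicz (PL) conditions. Without such conditions, the known rate is $n^{-1/2}$. In regression, this gap disappears once the estimator may leave the class. We show that for Bellman residuals it closes only partly. With a realizable auxiliary class and $N$ candidate pairs, the minimax excess MSBE over all estimators is $\Theta((\log N/n)^{2/3})$. With discount $\beta$ and one-step concentrability $C>\beta^{-2}$, the exact exponent is $2/(3-\sigma)$, where $\sigma=\log(1/\beta)/\log(\beta C)$. One nonlinear correction of the BRM solution, computed from its dual variable, attains these rates. The lower bounds hold at every temperature and extend to linear classes.

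## 1 Introduction

Offline reinforcement learning (RL) estimates a value function from a fixed set of transitions. BRM does so by minimizing the squared violation of the Bellman equation (Baird, 1995). One next state does not give an unbiased estimate of this square, so BRM is usually posed as a minimax problem with an auxiliary regression function (Antos et al., 2008; Dai et al., 2018).

Suppose that the auxiliary class is realizable. If the primal class also contains $Q^*$, the MSBE decays as $1/n$ (Chen and Jiang, 2019). Otherwise one measures the *excess* MSBE over the best function in the class, and the general bound is $n^{-1/2}$ (Duan et al., 2021). Kang and Jang (2025, Theorem 5) restore the rate $1/n$ for stochastic gradient descent–ascent (SGDA) on the entropy-regularized objective. They assume PL inequalities in both variables and quadratic growth (QG).

Least-squares regression suggests that these conditions might be avoidable. Selecting one of $N$ misspecified regressors costs $\sqrt{\log N/n}$, but combining them costs only $\log N/n$, with no geometric assumption (Tsybakov, 2003; Audibert, 2007). This leads to our question:

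*Without PL geometry, how fast can any estimator compete with the best Bellman residual in a class?*

**Contributions.** We determine this rate up to constants, jointly in $n$ and $N$. Table 1 summarizes the results, and Appendix C discusses related work.

1. We give a correction of the BRM solution that improves $n^{-1/2}$ to $n^{-2/3}$. It needs no coverage, no curvature and no additional data (Theorem 1).
2. We prove that no estimator does better, even if it knows the rewards and the data distribution and may output any function (Theorem 2). The $1/n$ guarantee therefore cannot be extended to all linear classes (Corollary 3).
3. We find the exact effect of one-step coverage. The optimal exponent rises continuously from $2/3$ to $1$ as $C$ decreases from $\infty$ to $\beta^{-2}$.

**Technical Sketch.** If the best MSBE is $p$, selecting within the class costs about $\sqrt{p/n}$. A small step along the *sign* of the residual lowers the MSBE by order $p^2$, whatever the transition kernel. The worst case of $\sqrt{p/n}-p^2$ has order $n^{-2/3}$. For the lower bound, a softmax creates two nearly tied wells, and unobserved transitions prevent any estimator from gaining more than order $p^2$ by leaving them.

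**Table 1.** Excess MSBE under auxiliary realizability. The first two rows concern the hard-max operator.

| Work | Further assumptions | Estimator | Rate |
|---|---|---|---|
| Chen and Jiang (2019) | $Q^*$ in the class | BRM | $O(n^{-1})$ |
| Duan et al. (2021) | none | BRM | $O(n^{-1/2})$ |
| Kang and Jang (2025) | PL–PL, QG | SGDA | $O(n^{-1})$ |
| **This paper** | none | optimal | $\Theta(n^{-2/3})$ |
| **This paper** | $1<\beta^2C<\infty$ | optimal | $\Theta(n^{-2/(3-\sigma)})$ |
| **This paper** | $\beta^2C<1$ | optimal | $\Theta(n^{-1})$ |

## 2 Setup and Backgrounds

**Markov Decision Process.** Consider an MDP with kernel $P$, known reward $r$, discount $\beta\in(0,1)$ and temperature $\eta>0$. Each state has a finite action set $\mathcal A(s)$. Appendix B shows that the $n^{-2/3}$ lower bound also holds when all states share two actions. Write

$$V_Q(s)=\eta\log\sum_{a\in\mathcal A(s)}e^{Q(s,a)/\eta},\qquad \mathcal TQ=r+\beta PV_Q .$$

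The data are $n$ independent transitions with $(s,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$. Norms and inner products without subscripts are those of $L^2(\mu)$.

### 2.1 Bellman Residual Minimization

The Bellman residual is $e_Q=\mathcal TQ-Q$, and the MSBE is $\mathcal L(Q)=\|e_Q\|^2$. The temporal-difference error is $\delta_Q=r(s,a)+\beta V_Q(s')-Q(s,a)$.

Let $\mathcal Q$ be the primal class, $\mathcal Z$ the auxiliary class, and $\mathbb E_n$ the sample average. BRM minimizes $\Phi$ over $\mathcal Q$, where

$$\Phi(Q)=\max_{\zeta\in\mathcal Z}F(Q,\zeta),\qquad F(Q,\zeta)=\mathbb E_n\big[\delta_Q^2-\beta^2(V_Q(s')-\zeta(s,a))^2\big].$$

We measure the optimization error of a pair $(\hat Q,\hat\zeta)\in\mathcal Q\times\mathcal Z$ by the potential used by Kang and Jang,

$$\Psi=\big[\Phi(\hat Q)-\min_{\mathcal Q}\Phi\big]+\big[\Phi(\hat Q)-F(\hat Q,\hat\zeta)\big].$$

An exact minimax pair has $\Psi=0$. The excess MSBE of any function $Q$, in $\mathcal Q$ or not, is

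$$\mathcal E(Q)=\mathcal L(Q)-\inf_{Q'\in\mathcal Q}\mathcal L(Q').$$

### 2.2 The Corrected Estimator

The dual variable supplies an estimate $g_{Q,\zeta}=r+\beta\zeta-Q$ of the residual. We use it to modify the output. Throughout, $\operatorname{sgn}(0)=1$.

> **Algorithm 1: BRM with a residual correction**
>
> **Input:** data, classes $\mathcal Q,\mathcal Z$, and a nondecreasing profile $\phi:[0,1]\to[0,\infty)$.
>
> 1. Compute an exact or approximate BRM pair $(\hat Q,\hat\zeta)$.
> 2. Set $\hat g=r+\beta\hat\zeta-\hat Q$.
>
> **Output:** $Q^+=\hat Q+\tfrac12\operatorname{sgn}(\hat g)\,\phi(|\hat g|)$.

## 3 Minimax Rates for Bellman Residual Minimization

We impose the following conditions.

- **(A1) Boundedness.** $|\delta_Q|\le1$ and $|g_{Q,\zeta}|\le1$ for all $Q\in\mathcal Q$ and $\zeta\in\mathcal Z$.
- **(A2) Auxiliary approximation.** $\inf_{\zeta\in\mathcal Z}\|\zeta-PV_Q\|^2\le\epsilon_{\rm aux}$ for all $Q\in\mathcal Q$.
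- **(A3) One-step concentrability.** For every policy $\pi$, the law of $(s',a')$ is at most $C\mu$ when $(s,a)\sim\mu$, $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pi(\cdot\mid s')$.

For bounded problems, (A1) is a normalization obtained by rescaling rewards, functions and temperature together. In (A3) we allow $C\in[1,\infty]$, and **$C=\infty$ means that no coverage is assumed**.

**Notations.** For finite classes, let $N\ge\max\{2,|\mathcal Q||\mathcal Z|\}$. Put

$$\tau=\frac{\log N}{n},\qquad \kappa=\beta^2C,\qquad
\sigma=\begin{cases}1,&\kappa\le1,\\[2pt] \dfrac{\log(1/\beta)}{\log(\beta C)},&1<\kappa<\infty,\\[6pt] 0,&C=\infty.\end{cases}$$

In the middle case, $\sigma\in(0,1)$.

### 3.1 Upper Bound

Let $\lambda=\tau^{(1-\sigma)/(3-\sigma)}$ if $\kappa>1$, and $\lambda=1-\kappa$ if $\kappa<1$. Use the profile

$$\phi(x)=\begin{cases}
x,&\kappa<1,\\[2pt]
\dfrac{\lambda}{\kappa-1}\Big(\dfrac{\kappa}{\sigma}x^{\sigma}-x\Big)+\lambda^{1+\sigma}x^{\sigma^2},&1<\kappa<\infty,\\[8pt]
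\dfrac{\lambda}{2(1-\beta)},&C=\infty.
\end{cases}\tag{1}$$

The first case is the classical contraction regime, where the correction is a damped Bellman backup. The last case is a sign step.

**Theorem 1 (Excess MSBE of the corrected estimator).** *Assume (A1)–(A3), $\kappa\ne1$ and $\tau\le1$. Algorithm 1 with the profile (1) satisfies*

$$\mathbb E\,\mathcal E(Q^+)\le c\,\tau^{2/(3-\sigma)}+6\beta^2\epsilon_{\rm aux}+4\,\mathbb E\Psi ,$$

*where $c$ depends only on $\beta$ and $C$.*

*Proof sketch.* Take $\epsilon_{\rm aux}=\Psi=0$.

*Step 1 (a fast rate with the wrong leading constant).* Bernstein's inequality bounds $(1-\lambda/4)\mathcal L(\hat Q)$ by $\min_{\mathcal Q}\mathcal L+O(\tau/\lambda)$. It also gives $\|\hat g-e_{\hat Q}\|^2=O(\tau)$.

*Step 2 (an approximate contraction).* For every kernel satisfying (A3), the correction multiplies the MSBE by at most $1-\lambda/4$. The additive cost is $O(\tau+\lambda^{2/(1-\sigma)})$ when $\kappa>1$.

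*Step 3 (balancing).* The two factors $1-\lambda/4$ match. Our choice of $\lambda$ equates $\tau/\lambda$ and $\lambda^{2/(1-\sigma)}$. The full proof is in Appendices A.1 and A.3.

### 3.2 Lower Bound

**Theorem 2 (Lower bound for all estimators).** *Fix $\beta\in(0,1)$, $C\in[1,\infty]$ and $\eta>0$. There is $c>0$ such that the following holds whenever $N\ge8$ and $\tau\le c$.*

*There is a finite family of finite MDPs with common $r,\mu,\mathcal Q,\mathcal Z$, differing only in $P$. Each satisfies $|\mathcal Q||\mathcal Z|\le N$ and (A1)–(A3) with $\epsilon_{\rm aux}=0$. Every possibly randomized estimator $\tilde Q$ satisfies*

$$\max_P\ \mathbb E\,\mathcal E(\tilde Q)\ge c\,\tau^{2/(3-\sigma)} .$$

*If $\kappa>1$, there is also such a family on which every estimator with values in the convex hull of $\mathcal Q$ has $\max_P\mathbb E\,\mathcal E(\tilde Q)\ge c\sqrt\tau$.*

Thus the minimax rate is $\Theta(\tau^{2/(3-\sigma)})$ for $\kappa\ne1$. At $\kappa=1$ the exponent is $1$: applying Theorem 1 with a slightly larger $C$ gives $O(\tau^{1-\varepsilon})$ for every $\varepsilon>0$.

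*Proof sketch.* Take $\kappa>1$.

*Step 1 (a constraint from unobserved transitions).* Many entry states each lead to one of two corridors. The data reveal at most half of these assignments. The estimator must therefore give the two corridor entrances almost equal values.

*Step 2 (two wells).* One corridor ends in a choice between two actions, and the other in a lottery between the same outcomes. The difference between softmax and average is an even function of the action gap. Equalizing the corridors thus has two cheapest solutions, with opposite gaps. These are our candidates, and their MSBE has order $p$.

*Step 3 (a hidden tie-break).* A transition perturbation too small to detect reliably favors one candidate by order $\sqrt{p\tau}$. Violating the constraint of Step 1 gains only $O(p^{2/(1+\sigma)})$. Optimizing over $p$ gives the bound. The full proof is in Appendices A.2 and A.3.

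**Corollary 3 (Linear classes).** *Fix $\beta,\eta$ and $C$ with $\kappa>1$. Consider all problems satisfying (A1)–(A3) with $\epsilon_{\rm aux}=0$ in which $\mathcal Q$ and $\mathcal Z$ are convex subsets of linear spaces of dimension at most $d$, where $d\ge4$. If $d\log n/n$ is sufficiently small, their minimax excess MSBE lies between constant multiples of*

$$(d/n)^{2/(3-\sigma)}\qquad\text{and}\qquad(d\log n/n)^{2/(3-\sigma)} .$$

*Every estimator with values in $\mathcal Q$ has worst-case excess MSBE $\Omega(\sqrt{d/n})$.*

**Remark 3.1 (Why regression aggregation fails).** In regression, averaging two predictors averages their residuals, and strict convexity of the loss pays for the selection error. Averaging two $Q$-functions does not average their soft Bellman residuals. The last claim of Theorem 2 shows that no convex combination of the candidates beats $\sqrt\tau$.

## 4 Conclusion and Limitations

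We determined the minimax excess MSBE under auxiliary realizability when no geometry is assumed. Without coverage, estimators that stay in the class have worst-case rate $n^{-1/2}$, and the best estimators have rate $n^{-2/3}$.

**Implications for offline RL.** Reaching excess MSBE $\epsilon$ takes $\Theta(\epsilon^{-(3-\sigma)/2}\log N)$ transitions when $\kappa\ne1$. One-step coverage helps little at common discount factors: for $\beta=0.9$ and $C=3$, the optimal rate is about $n^{-0.69}$. Some further structure, such as the geometry assumed by Kang and Jang, is therefore statistically necessary for the rate $1/n$.

**Limitations and future work.** The hard instances depend on $n$, as is usual in minimax bounds. We do not optimize the dependence of the constants on $\beta,C,\eta$, or determine the subpolynomial factor at $\kappa=1$. Theorem 1 assumes access to an approximate BRM solution and makes no computational claim. The slow-rate construction uses a choice of action and controls only one-step concentrability, so it does not settle policy evaluation or stronger coverage conditions. Our results concern the MSBE and do not address policy performance.

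# Appendix

## A Technical Proofs

### A.1 Supporting Lemmas for Theorem 1

Write $\bar\epsilon=\beta^2\epsilon_{\rm aux}$.

**Lemma 4 (Oracle inequality for BRM).** *There is a random variable $U\ge0$ with $\mathbb EU\le63\tau$ such that, for all $\gamma\in(0,1]$,*

$$\|\hat g-e_{\hat Q}\|^2\le3\bar\epsilon+8U+2\Psi,\qquad
(1-2\gamma)\mathcal L(\hat Q)\le\min_{\mathcal Q}\mathcal L+\frac{6U}{\gamma}+\frac32\bar\epsilon+\Psi .$$

*Proof.* Define

$$W_Q=2e_Q\delta_Q-e_Q^2,\qquad W_{Q,\zeta}=(\delta_Q-g_{Q,\zeta})^2-(\delta_Q-e_Q)^2 .$$

Since $\beta(V_Q(s')-\zeta)=\delta_Q-g_{Q,\zeta}$, we have $F(Q,\zeta)=\mathbb E_nW_Q-\mathbb E_nW_{Q,\zeta}$. The means are $\mathbb EW_Q=\mathcal L(Q)$ and $\mathbb EW_{Q,\zeta}=\|g_{Q,\zeta}-e_Q\|^2$.

By (A1), each of these at most $2N$ variables satisfies $|W|\le4$ and $\mathbb EW^2\le16\,\mathbb EW$. Bernstein's inequality and a union bound give, with probability at least $1-4Ne^{-x}$,

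$$|\mathbb E_nW-\mathbb EW|\le\sqrt{\frac{32x\,\mathbb EW}{n}}+\frac{16x}{3n}\le\gamma\,\mathbb EW+\frac{14x}{\gamma n}$$

for all $W$ and all $\gamma\in(0,1]$. Let $U$ be the least nonnegative number such that $|\mathbb E_nW-\mathbb EW|\le\gamma\mathbb EW+U/\gamma$ for all $W,\gamma$. Integrating the tail gives $\mathbb EU\le14(1+\log4N)/n\le63\tau$.

Taking $\gamma=1/2$ and using (A2), we get for every $Q$

$$-2U\le\min_\zeta\mathbb E_nW_{Q,\zeta}\le\tfrac32\bar\epsilon+2U. \tag{2}$$

Hence $\frac12\|\hat g-e_{\hat Q}\|^2-2U\le\mathbb E_nW_{\hat Q,\hat\zeta}\le\frac32\bar\epsilon+2U+\Psi$, which is the first claim. Inequality (2) also gives

$$(1-\gamma)\mathcal L(Q)-\frac{3U}{\gamma}-\frac32\bar\epsilon\le\Phi(Q)\le(1+\gamma)\mathcal L(Q)+\frac{3U}{\gamma}.$$

Use $\Phi(\hat Q)\le\min\Phi+\Psi$, divide by $1+\gamma$, and note that $(1-\gamma)/(1+\gamma)\ge1-2\gamma$. ∎

**Lemma 5 (Scalar inequality).** *Let $X,Y$ be $[0,1]$-valued random variables. If $C<\infty$, assume that the law of $Y$ is at most $C$ times the law of $X$. The profile (1) is nonnegative and nondecreasing, and*

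$$\mathbb E\big(|X-\phi(X)|+\beta\phi(Y)\big)^2\le(1-\lambda)\,\mathbb EX^2+R_\lambda .$$

*Here $R_\lambda=0$ if $\kappa<1$, and $R_\lambda=c\lambda^{2/(1-\sigma)}$ with $c=c(\beta,C)$ if $\kappa>1$.*

*Proof.* If $\kappa<1$, the left side is $\beta^2\mathbb EY^2\le\kappa\,\mathbb EX^2$. In the other cases we use

$$\big(|X-\phi(X)|+\beta\phi(Y)\big)^2\le X^2-2X\big(\phi(X)-\beta\phi(Y)\big)+\big(\phi(X)+\beta\phi(Y)\big)^2. \tag{3}$$

For $C=\infty$, the right side is at most $X^2-\lambda X+\lambda^2/(1-\beta)^2$. The claim follows from $X\ge X^2$.

Now let $1<\kappa<\infty$ and put $b=\beta C>1$. Then $\beta b^\sigma=1$ and $b^{1-\sigma}=\kappa$. In particular $\kappa x^{\sigma-1}\ge1$ on $(0,b]$, so formula (1) defines a nondecreasing function on $[0,b]$ with $\phi(0)=0$. Direct substitution gives

$$\phi(x)-\beta\phi(bx)=\lambda x+\alpha\lambda^{1+\sigma}x^{\sigma^2},\qquad\alpha=1-\beta^{1-\sigma}>0. \tag{4}$$

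The function $H(x)=\int_0^x\phi$ is convex on $[0,b]$. Therefore

$$bX\phi(Y)\le H(bX)+\big[Y\phi(Y)-H(Y)\big].$$

The bracket is a nonnegative function of $Y$, so its mean is at most $C\,\mathbb E[X\phi(X)-H(X)]$. Divide by $C$ and rearrange. Since $H(x)-H(bx)/C$ has derivative (4),

$$2\,\mathbb E\big[X(\phi(X)-\beta\phi(Y))\big]\ge2\,\mathbb E\Big[H(X)-\frac{H(bX)}{C}\Big]\ge\mathbb E\big[\lambda X^2+\alpha\lambda^{1+\sigma}X^{1+\sigma^2}\big].$$

The last term of (3) has mean at most $2(1+\kappa)\mathbb E\phi(X)^2$. Substitute $x=\lambda^{1/(1-\sigma)}w$ and put $A=\kappa/(\sigma(\kappa-1))$. Then

$$2(1+\kappa)\phi(x)^2-\alpha\lambda^{1+\sigma}x^{1+\sigma^2}
\le\lambda^{2/(1-\sigma)}\sup_{w\ge0}\Big[2(1+\kappa)\big(Aw^\sigma+w^{\sigma^2}\big)^2-\alpha w^{1+\sigma^2}\Big].$$

The supremum is finite because $2\sigma<1+\sigma^2$. ∎

**Lemma 6 (Effect of the correction).** *Assume (A3), and let $|g|\le1$ and $h=\frac12\operatorname{sgn}(g)\phi(|g|)$. For every $Q\in\mathcal Q$,*

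$$\mathcal L(Q+h)\le\Big(1-\frac\lambda4\Big)\mathcal L(Q)+\frac32\|g-e_Q\|^2+\frac{R_\lambda}{2}.$$

*Proof.* Put $e=e_Q$ and $D=e_{Q+h}-e=-h+\beta P(V_{Q+h}-V_Q)$. Let $X=|g(s,a)|$ and $Y=\max_{a'}|g(s',a')|$. Condition (A3), applied to a maximizing policy, shows that Lemma 5 applies to $(X,Y)$.

Log-sum-exp is $1$-Lipschitz in the maximum norm, so $|V_{Q+h}(s')-V_Q(s')|\le\phi(Y)/2$. Hence

$$|g+2D|\le|X-\phi(X)|+\beta\,\mathbb E[\phi(Y)\mid s,a].$$

Jensen's inequality and Lemma 5 give $\|g+2D\|^2\le(1-\lambda)\|g\|^2+R_\lambda$. Using $2\langle e-g,D\rangle\le\|e-g\|^2+\|D\|^2$,

$$\begin{aligned}
\|e+D\|^2&\le\|e\|^2+\tfrac12\big(\|g+2D\|^2-\|g\|^2\big)+\|e-g\|^2\\
&\le\|e\|^2-\tfrac\lambda2\|g\|^2+\tfrac12R_\lambda+\|e-g\|^2 .
\end{aligned}$$

Finally, $\|g\|^2\ge\frac12\|e\|^2-\|e-g\|^2$ and $\lambda\le1$. ∎

### A.2 Supporting Lemmas for Theorem 2

In this subsection $\kappa>1$. Put $C_0=C$ if $C<\infty$, and $C_0=2\beta^{-4}$ otherwise. Let $\kappa_0=\beta^2C_0>1$. Constants depend only on $\beta,C,\eta$.

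**One block.** The unknowns are a sign $\omega\in\{\pm1\}$ and labels $\chi_1,\dots,\chi_{2n}\in\{x_K,x'_K\}$. The state $x_0$ has two actions, $+$ and $-$. Every other state has one action, which we omit from the notation.

| State or pair | Mass under $\mu$ | Reward | Next state |
|---|---|---|---|
| entry state $s_i$, $1\le i\le2n$ | $m/(2n)$ | $0$ | $\chi_i$ |
| $x_i$, $1\le i\le K$ | $pC_0^i$ | $0$ | $x_{i-1}$ |
| $x'_i$, $1\le i\le K$ | $pC_0^i$ | $0$ | $x'_{i-1}$ |
| $(x_0,+)$ | $p$ | $-\eta\log2$ | $y_1$ |
| $(x_0,-)$ | $p$ | $-\eta\log2$ | $o_\pm$, each w.p. $1/2$ |
| $x'_0$ | $p$ | $r_0$ | $y_1$ w.p. $1/2$; $o_\pm$, each w.p. $1/4$ |
| $y_j$, $1\le j<J$ | $2pC_0^{-j}$ | $0$ | $y_{j+1}$ |
| $y_J$ | $2pC_0^{-J}$ | $0$ | $o_\pm$ w.p. $(1\pm\omega\Delta)/2$ |
| sink $o_\pm$ | half of the remainder | $\pm(1-\beta)/4$ | itself |

Here $\Delta\in[0,1/2]$. Call $(p,K)$ *admissible* in the following cases:

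- $C<\infty$, $K\ge1$ and $p=mC^{-K}$;
- $C=\infty$, $K=1$ and $0<p\le m/C_0$.

The mass $\nu$ outside the sinks is at most $6mC_0/(C_0-1)$. Fix $m$ so that this bound is at most $\min\{1/2,(C_0-1)/(C_0+1)\}$. Each sink then has mass at least $1/4$.

For finite $C$, (A3) requires the inflow of each state to be at most $C$ times the mass of each of its actions. The inflow is at most $m$ at $x_K$ and $x'_K$, and it is $3p/2$ at $y_1$. At a sink it is at most $(1+\nu)/2\le C(1-\nu)/2$. Entry states have no inflow, and at every other state the ratio is exactly $C$. Thus (A3) holds.

**Two directions.** Define $u$ and $u'$ as follows, with value zero elsewhere:

$$u(x_0,\pm)=\tfrac12,\qquad u(x_i)=(\beta C_0)^{-i}\ \ (1\le i\le K),\qquad u(x'_i)=-(\beta C_0)^{-i}\ \ (0\le i\le K),$$

$$u'(x_0,\pm)=\pm\tfrac12,\qquad u'(y_j)=\tfrac14(\beta C_0)^j\ \ (1\le j\le J).$$

They are orthogonal, with $\|u\|^2=pS$ and $\|u'\|^2=pS'$, where

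$$S=\frac32+2\sum_{i=1}^K\kappa_0^{-i},\qquad S'=\frac12+\frac18\sum_{j=1}^J\kappa_0^{j}.$$

The sum $S$ is bounded uniformly in $K$, whereas $S'\to\infty$ as $J\to\infty$.

**Choice of constants.** Let $\psi(q)=\eta\log\cosh(q/\eta)$. For $q_*>0$, set

$$t'=\frac{q_*}{S'},\qquad t=\frac{t'}{\tanh(q_*/\eta)},\qquad r_0=tS+\psi(q_*),\qquad M=t^2S+t'^2S'.$$

For fixed $J$, letting $q_*\to0$ gives $t'\to0$ and $t\to\eta/S'$. We can therefore fix $J$ large and then $q_*$ small, independently of $(p,K)$, so that

$$t\|u\|_\infty+t'\|u'\|_\infty+r_0\le(1-\beta)/4. \tag{5}$$

When $C=\infty$, we also arrange $M\le\eta^2C_0^{-J}$, for use in Appendix B. This is possible because then $S'^2\ge\kappa_0^{2J}/64=(2C_0)^J/64$. Finally, put $\Delta'=\beta^{J+1}\Delta/8$.

For an arbitrary function $Q$, write $\rho=Q-\mathcal TQ$ and

$$\ell=\frac{\langle u,\rho\rangle}{p},\qquad \ell'=\frac{\langle u',\rho\rangle}{p},\qquad q=\frac{Q(x_0,+)-Q(x_0,-)}{2},\qquad\Gamma=V_Q(x_K)-V_Q(x'_K).$$

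**Lemma 7 (Two identities).** *For some $\xi$ with $|\xi|\le\max_\pm|\rho(o_\pm)|/(1-\beta)$,*

$$\Gamma=\beta^K\big(\ell+\psi(q)-r_0\big),\qquad q=\ell'+\omega\Delta'+\xi .$$

*Proof.* Write $V=V_Q$, $\bar V=(V(o_+)+V(o_-))/2$ and $\rho_\pm=\rho(x_0,\pm)$. From $Q=\rho+\mathcal TQ$,

$$V(x_0)=\frac{\rho_++\rho_-}{2}+\frac\beta2\big(V(y_1)+\bar V\big)+\psi(q),\qquad
V(x'_0)=\rho(x'_0)+r_0+\frac\beta2\big(V(y_1)+\bar V\big).$$

Unrolling the corridors gives

$$\beta^{-K}\Gamma=V(x_0)-V(x'_0)+\sum_{i=1}^K\beta^{-i}\big(\rho(x_i)-\rho(x'_i)\big),$$

which proves the first identity.

Next, $V(o_\pm)=\pm\frac14+\xi_\pm$ with $\xi_\pm=\rho(o_\pm)/(1-\beta)$. Also,

$$q=\frac{\rho_+-\rho_-}{2}+\frac\beta2\big(V(y_1)-\bar V\big),\qquad
V(y_1)=\sum_{j=1}^J\beta^{j-1}\rho(y_j)+\beta^J\Big(\frac{\omega\Delta}{4}+\tilde\xi\Big).$$

Both $\tilde\xi$ and $\bar V$ are convex combinations of $\xi_+$ and $\xi_-$. The second identity follows with $\xi=\frac\beta2(\beta^J\tilde\xi-\bar V)$. ∎

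**The candidates.** Let $P_0$ and $\mathcal T_0$ denote the kernel and Bellman operator with $\Delta=0$. For $\theta\in\{\pm1\}$, let $Q_\theta$ be the unique solution of

$$Q_\theta-\mathcal T_0Q_\theta=\rho_\theta,\qquad\rho_\theta=tu+\theta t'u'.$$

**Lemma 8 (Properties of the candidates).** *The functions $Q_\theta$ do not depend on $(\omega,\chi)$, and $PV_{Q_\theta}$ does not depend on $\chi$. Every $Q$ on the segment between $Q_+$ and $Q_-$ has $\Gamma=\xi=0$, $|V_Q|\le1/4$ and $|r-Q|\le1/2$. Moreover,*

$$\mathcal L(Q_\omega)\le p\,\big(M-2t'\Delta'+\Delta^2\big). \tag{6}$$

*Proof.* Apply Lemma 7 to $Q_\theta$ with $\Delta=0$. We get $\ell=tS$ and $q=\ell'=\theta q_*$. Since $\psi$ is even, $\Gamma=0$. The labels therefore affect neither $Q_\theta$ nor $PV_{Q_\theta}$. The equalities $\Gamma=0$ and $Q(o_\pm)=\pm1/4$ are affine in $Q$, since $K\ge1$, so they hold on the whole segment.

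By (5) and backward induction from the sinks, $Q_\theta(x_0,\pm)+\eta\log2$ and all other entries of $Q_\theta$ lie in $[-1/4,1/4]$. Here we use that $V_Q(x_0)$ lies between the two numbers $Q(x_0,\pm)+\eta\log2$. Also $|r-Q_\theta|=|\rho_\theta+\beta P_0V_{Q_\theta}|\le1/2$. These bounds pass to convex combinations.

Under the true kernel, $Q_\omega-\mathcal TQ_\omega=\rho_\omega-\frac14\beta\omega\Delta\mathbf 1_{y_J}$. Expanding the square and using $\mu(y_J)u'(y_J)=p\beta^J/2$ gives (6). ∎

Let $\hat\theta=\operatorname{sgn}(q)$. Define a modified loss that does not depend on $\chi$:

$$\tilde{\mathcal L}(Q)=\sum_{(s,a):\ s\text{ not an entry state}}\mu(s,a)\rho(s,a)^2+\frac{m\beta^2}{8}\Gamma^2 .$$

**Lemma 9 (Cost of the wrong well).** *There are constants $p_0,c_1>0$ such that, for admissible $(p,K)$ with $p\le p_0$ and every function $Q$,*

$$\tilde{\mathcal L}(Q)-\mathcal L(Q_\omega)\ge4pt'\Delta'\,\mathbf 1\{\hat\theta\ne\omega\}-c_1p\Delta^2-c_1p^2\beta^{-2K}. \tag{7}$$

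*The last term can be omitted if $Q$ lies on the segment between $Q_+$ and $Q_-$.*

*Proof.* Consider the even function $G(q)=q^2/S'-2t\psi(q)$. For $q>0$,

$$G'(q)=2q\Big[\frac1{S'}-t\,\frac{\tanh(q/\eta)}{q}\Big].$$

The bracket has a positive derivative and vanishes at $q_*$. So $q_*$ is the unique minimizer on $[0,\infty)$, and $G''(q_*)>0$. Since $G$ grows quadratically, there is a constant $c_0>0$ with

$$G(q)\ge G(q_*)+c_0(|q|-q_*)^2\qquad\text{for all }q\in\mathbb R. \tag{8}$$

Bessel's inequality and the lower bound on the sink masses give

$$\tilde{\mathcal L}(Q)\ge p\Big(\frac{\ell^2}{S}+\frac{\ell'^2}{S'}\Big)+\frac{(1-\beta)^2}{4}\xi^2+\frac{m\beta^2}{8}\Gamma^2. \tag{9}$$

Put $z=\omega\Delta'+\xi$. By Lemma 7,

$$\frac{\ell^2}{S}\ge2t\ell-t^2S=t^2S+2t\beta^{-K}\Gamma+2t\psi(q_*)-2t\psi(q),\qquad
\frac{\ell'^2}{S'}\ge\frac{q^2-2qz}{S'} .$$

Add these inequalities, apply (8), and write $q=\hat\theta q_*+\hat\theta(|q|-q_*)$. Minimizing over $|q|-q_*$ yields

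$$\frac{\ell^2}{S}+\frac{\ell'^2}{S'}\ge M+2t\beta^{-K}\Gamma-2t'\hat\theta z-\frac{z^2}{c_0S'^2}.$$

Insert this into (9) and use $z^2\le2\Delta^2+2\xi^2$. For $p\le p_0:=c_0S'^2(1-\beta)^2/16$,

$$\begin{aligned}
\tilde{\mathcal L}(Q)\ge{}&p\Big(M-2t'\hat\theta\omega\Delta'-\frac{2\Delta^2}{c_0S'^2}\Big)\\
&+\Big[\frac{m\beta^2}{8}\Gamma^2+2pt\beta^{-K}\Gamma\Big]+\Big[\frac{(1-\beta)^2}{8}\xi^2-2pt'|\xi|\Big].
\end{aligned}$$

The two brackets are at least $-8p^2t^2\beta^{-2K}/(m\beta^2)$ and $-8p^2t'^2/(1-\beta)^2$, respectively. Both vanish on the segment. Subtracting (6) proves (7). ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** Lemma 6 is deterministic, so it applies to the data-dependent pair $(\hat Q,\hat g)$. Combine it with Lemma 4 at $\gamma=\lambda/8$:

$$\mathcal E(Q^+)\le\frac{60U}{\lambda}+\frac{R_\lambda}{2}+6\bar\epsilon+4\Psi .$$

Take expectations. If $\kappa>1$, then $\tau/\lambda=\lambda^{2/(1-\sigma)}=\tau^{2/(3-\sigma)}$. If $\kappa<1$, then $\lambda$ is a constant and $R_\lambda=0$. ∎

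**Proof of Theorem 2.** Let $k=\lfloor\log_8N\rfloor$ and $\bar\tau=k/n$. The ratio $\bar\tau/\tau$ lies between two absolute positive constants. First suppose that $\kappa>1$.

*The family.* Take $k$ disjoint blocks, each with total mass $1/k$ and its own sign and labels. Let

$$\mathcal Q=\{Q_\theta:\theta\in\{\pm1\}^k\},\qquad\mathcal Z=\{P_\omega V_{Q_\theta}:\omega,\theta\in\{\pm1\}^k\},$$

where $P_\omega$ is the kernel with signs $\omega$ and any labels. By Lemma 8, these classes are common to the family and satisfy (A1) and (A2) with $\epsilon_{\rm aux}=0$. Also $|\mathcal Q||\mathcal Z|\le8^k\le N$. The MSBE is the average of the block losses.

Draw all signs and labels independently and uniformly. It suffices to bound the expected excess under this prior.

*The labels.* Condition on the signs, the data and the estimator's randomness. In each block at least $n$ entry states are unobserved, and their labels remain uniform. At such a state, the residual $\tilde Q(s_i)-\beta V_{\tilde Q}(\chi_i)$ has conditional variance $\beta^2\Gamma^2/4$. These states have mass at least $m/2$ within the block. Hence $\mathbb E\mathcal L(\tilde Q)\ge\mathbb E\tilde{\mathcal L}(\tilde Q)$ in every block.

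*The signs.* Flipping one sign changes only the transition from that block's $y_J$, which has mass at most $2p/k$. The Kullback–Leibler divergence between the two data laws is at most

$$\frac{2np}{k}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{8p\Delta^2}{\bar\tau}.$$

Take $\Delta=\frac14\sqrt{\bar\tau/p}$. By Pinsker's inequality, the total variation distance is at most $1/2$. Thus $\Pr(\hat\theta\ne\omega)\ge1/4$ in every block. Averaging (7) gives, for a constant $c_2>0$,

$$\mathbb E\,\mathcal E(\tilde Q)\ge c_2\sqrt{p\bar\tau}-c_1\bar\tau-c_1p^2\beta^{-2K}. \tag{10}$$

*Choice of $p$.* For finite $C$, we have $\beta^{-K}=(C^K)^{\sigma/(1+\sigma)}\le p^{-\sigma/(1+\sigma)}$. For $C=\infty$, we have $K=1$ and $\sigma=0$. In both cases,

$$p^2\beta^{-2K}\le\beta^{-2}p^{2/(1+\sigma)} .$$

Let $\bar p=\varepsilon\bar\tau^{(1+\sigma)/(3-\sigma)}$ for a small constant $\varepsilon$, and choose an admissible $p\in[\bar p/C_0,\bar p]$. For small $\bar\tau$ this is possible, and $p\le p_0$ and $\Delta\le1/2$ hold because $0<(1+\sigma)/(3-\sigma)<1$. The right side of (10) is then at least

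$$\Big(c_2\sqrt{\varepsilon/C_0}-c_1\beta^{-2}\varepsilon^{2/(1+\sigma)}\Big)\bar\tau^{2/(3-\sigma)}-c_1\bar\tau .$$

Fix $\varepsilon$ so that the coefficient is positive. Since $2/(3-\sigma)<1$, the term $c_1\bar\tau$ is absorbed for small $\bar\tau$. This proves the first claim.

For estimators in the convex hull of $\mathcal Q$, the last term of (10) is absent. A fixed admissible $p\le p_0$ then gives $\Omega(\sqrt{\bar\tau})$.

*The case $\kappa\le1$.* Replace each block by two single-action states $\pm$ of equal mass, with rewards $\pm(1-\beta)/4$. Each state stays put with probability $(1+\omega\Delta)/2$ and otherwise switches. The distribution $\mu$ is stationary, so (A3) holds with $C=1$.

The optimal values are $\pm q_\omega$, where $q_\omega=(1-\beta)/(4(1-\beta\omega\Delta))\le1/4$. Use them as the candidates and define $\mathcal Z$ as above, so that (A1) and (A2) hold. For any $Q$, put $q=(Q(+)-Q(-))/2$. Its block loss is at least $(1-\beta)^2(q-q_\omega)^2$, and $|q_+-q_-|\ge\beta(1-\beta)\Delta/2$.

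Take $\Delta=\frac14\sqrt{\bar\tau}$. By the same testing argument, $|q-q_\omega|\ge|q_+-q_-|/2$ with probability at least $1/4$. The expected excess is therefore $\Omega(\bar\tau)$. ∎

**Proof of Corollary 3.** For the lower bounds, take $k=\lfloor d/4\rfloor$ blocks and replace $\mathcal Q$ by its convex hull. This is a product of segments, and it lies in a linear space of dimension at most $2k$.

On one segment, $V_Q$ lies in the span of $V_{Q_+}$, $V_{Q_-}$ and $\mathbf 1_{x_0}$. Hence, for all $(\omega,\chi)$,

$$PV_Q\in\operatorname{span}\{P_0V_{Q_+},\,P_0V_{Q_-},\,\mathbf 1_{x_1},\,\mathbf 1_{y_J}\}.$$

Let $\mathcal Z$ consist of the functions bounded by $1/4$ in the direct sum of these $k$ spaces. Lemma 8 gives (A1) and (A2) with $\epsilon_{\rm aux}=0$. Enlarging $\mathcal Q$ can only increase the excess, so both lower bounds follow from the proof of Theorem 2.

For the upper bound, (A1) implies that $\mathcal Q$ and $\beta\mathcal Z$ have diameter at most $2$ in the maximum norm. Each therefore contains a $1/n$-net of size at most $(1+4n)^d$. Passing to these nets gives $\beta^2\epsilon_{\rm aux}\le n^{-2}$ and raises the best MSBE by at most $4/n$. Apply Theorem 1 to an exact BRM pair on the nets. ∎

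## B Further Discussions

**A common action set.** Kang and Jang use the same actions at every state. For $C=\infty$, Theorem 2 also holds in that model, with two actions.

Give each single-action state two identical actions, each with half the mass. Lower their rewards and candidate values by $\eta\log2$. The state values and residuals of the candidates are unchanged, and so is the information in the data.

For an arbitrary $Q$, define a function on the original MDP by replacing each duplicated pair with $V_Q(s)$. Let $\rho_1$ and $\rho_2$ be the half-sum and half-difference of the two entries of $Q-\mathcal TQ$ at such a state. The loss per unit mass there is $\rho_1^2+\rho_2^2$, and the collapsed function has $\rho=\rho_1+\psi(\rho_2)$.

Since $0\le\psi(\rho_2)\le\rho_2^2/(2\eta)$, we have $\rho_1^2+\rho_2^2\ge\rho^2$ whenever $\rho\le\eta$. If $\rho>\eta$, scaling $(\rho_1,\rho_2)$ down until $\rho=\eta$ shows that $\rho_1^2+\rho_2^2\ge\eta^2$. There are thus two cases in each block.

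- If $\rho\le\eta$ at every duplicated non-entry state, collapsing does not increase $\tilde{\mathcal L}$, and (7) applies.
- Otherwise $\tilde{\mathcal L}\ge2pC_0^{-J}\eta^2\ge2pM$, and (7) follows from (6) once $\Delta$ is small.

The variance bound at entry states applies to each action separately. The rest of the proof is unchanged.

## C Related Works

**Statistical analysis of BRM.** The minimax objective goes back to Antos et al. (2008), and Lemma 4 is a version of the Bernstein analysis of Chen and Jiang (2019). The closest results are those of Kang and Jang (2025) and Duan et al. (2021). Duan et al. obtain fast rates when approximation terms vanish. Their lower bound concerns estimators within the class and does not assume auxiliary realizability. Theorem 2 assumes it and covers all estimators.

**Aggregation and model selection.** Slow rates for nonconvex classes, and their removal by leaving the class, are classical in regression (Lee et al., 1998; Tsybakov, 2003; Audibert, 2007). Farahmand and Szepesvári (2011) select $Q$-functions by Bellman error, with a leading constant larger than one. Amortila et al. (2023) and van der Laan et al. (2026) study misspecification in policy evaluation, measured by value-function error. We require leading constant one for the Bellman error itself.

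**Residual corrections and coverage.** Using an estimated residual to improve a value function underlies Bellman-error features and boosted fitted $Q$-iteration (Parr et al., 2007; Tosatto et al., 2017). Condition (A3) is the one-step case of the concentrability coefficients of Munos and Szepesvári (2008), with both distributions equal to $\mu$. Yang et al. (2026) use contraction in weighted $L^p$ norms to change the BRM objective. Our nonlinear profile instead gives an approximate contraction of the original $L^2$ residual.

**Lower-bound techniques.** Hiding transitions in a large state space is an established device in offline RL (Duan et al., 2021; Foster et al., 2022), and the product over blocks is Assouad's method. The new element is the two-well construction, in which both candidates are nearly optimal among all functions that the data can determine.
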